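# The Best Uniform Berry-Esseen Rate for Decreasing Estimators of a Twice Differentiable Density

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Consider decreasing densities on $[0,1]$ with fixed positive upper and lower bounds and a uniformly bounded continuous second derivative. The first derivative may vanish. We standardize the error of an arbitrary, possibly randomized, estimator like that of a kernel estimator with bandwidth $h_n$, where $nh_n^3\to\infty$ and $nh_n^5\to0$. Uniformly over these densities and the points of $[1/4,3/4]$, the best Berry-Esseen rate is exactly $(nh_n^5)^{1/2}$ among all estimators and $(nh_n^5)^{1/10}$ among decreasing estimators. For each sequence of decreasing estimators, the lower bound also holds at one fixed strictly decreasing density, up to an arbitrarily slowly vanishing factor. It does so infinitely often at every point of $[1/4,3/4]$ outside a set of prescribed small measure. Hence, for $h_n=n^{-\alpha}$ with $1/5<\alpha<4/15$, the bounds that Lotfi Colvani and Zamini state for the smoothed Grenander estimator cannot hold under their assumptions for any decreasing estimator. We also find, up to logarithms, how the rate depends on a lower bound for the slope.

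**Keywords:** Berry-Esseen bound, Decreasing density, Minimax lower bound, Smoothed Grenander estimator.

**Mathematics Subject Classification (2010):** 62G07, 62G20, 62C20, 60F05.

## 1. Introduction

When a density is known to be decreasing, one usually wants its estimate to be decreasing too. Let $X_1,\dots,X_n$ be independent, with a decreasing density $f$ on $[0,1]$ and distribution function $F$. Write $F_n$ for their empirical distribution function and $\hat F_n$ for its least concave majorant. For a kernel $K$, a bandwidth $b$ and $b\le y\le1-b$, the kernel estimator and the smoothed Grenander estimator are

$$f_{n,b}(y)=\frac1b\int K\Big(\frac{y-x}b\Big)dF_n(x),\qquad \hat f_{n,b}(y)=\frac1b\int K\Big(\frac{y-x}b\Big)d\hat F_n(x).$$

The second one is decreasing when $K\ge0$. Put $\sigma^2(y)=f(y)\int K^2$. For strictly decreasing $f$ with bounded $f''$ and suitable $h=h_n$, Lotfi Colvani and Zamini (2022) state that

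$$\sup_x\Big|P\big[\sqrt{nh}\,(\hat f_{n,h}(y)-f(y))\le x\sigma(y)\big]-\Phi(x)\Big|=O\Big(\frac1{\sqrt{nh}}+\frac{(\log n)^{2/3}}{n^{1/6}h^{1/2}}+h+\sqrt{nh^5}\Big).\tag{1.1}$$

Distributional approximations for particular monotone estimators have a large literature. For normal limits of smoothed estimators, see van der Vaart and van der Laan (2003), Durot and Lopuhaä (2014) and Lopuhaä and Musta (2017). Han and Kato (2022) give rates for Chernoff-type limits. Carolan and Dykstra (1999) and Dette et al. (2026) treat flat regions.

The second term in (1.1) is the one paid for monotonicity. We ask how small this payment can be made by choosing *any* decreasing estimator $T$. Let $\Delta_n(T;f,y)$ be the left side of (1.1) with $T$ in place of $\hat f_{n,h}$. Take suprema over $y\in[1/4,3/4]$ and over a class of twice differentiable decreasing densities with no lower bound on $|f'|$. For $nh^3\to\infty$ and $nh^5\to0$, we prove

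$$\inf_{T}\ \sup_{f,y}\Delta_n(T;f,y)\asymp(nh^5)^{1/2},\qquad \inf_{T\text{ decreasing}}\ \sup_{f,y}\Delta_n(T;f,y)\asymp(nh^5)^{1/10}.$$

Thus a decreasing estimator can only reach the fifth root of the unrestricted rate. At $h=n^{-2/9}$, for example, (1.1) reads $n^{-1/18}(\log n)^{2/3}$, whereas the best uniform rate of a decreasing estimator is $n^{-1/90}$.

The closest impossibility results concern bias. See Hoeffding (1984) for range-preserving estimators and Hirano and Porter (2012) for nondifferentiable functionals. Our starting point is the fact behind Hoeffding's result, that a nonnegative statistic with mean zero vanishes. We use a quantitative form of it that involves three densities and needs no moments of the estimator. The unrestricted rate serves as a benchmark and follows from a standard two-point argument; compare Low (1995), Pfanzagl (2000) and Derumigny and Schmidt-Hieber (2023).

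Section 2 contains the assumptions and theorems. All proofs are collected in the Appendix.

## 2. Main results

Let $J=[1/4,3/4]$. An *estimator* is a nonnegative, jointly measurable function $T(y)$ of $y\in J$, the sample and an independent uniform variable $U$. It is *decreasing* if it is always nonincreasing in $y$. No condition is put on its integral.

Write $d$ for the Kolmogorov distance, identifying a random variable with its law under $f$. Put $\kappa=\int K^2$ and $\tau=(\kappa/nh)^{1/2}$. The quantities bounded in Theorems 2.2, 2.3 and 2.6 of Lotfi Colvani and Zamini (2022) are, in that order and for a general estimator,

$$\begin{aligned}
\tilde\Delta_n(T;f,y)&=d\big(T(y),\,N(Ef_{n,h}(y),\operatorname{Var}f_{n,h}(y))\big),\\
\Delta_n(T;f,y)&=d\big(T(y),\,N(f(y),\tau^2f(y))\big),\\
\hat\Delta_n(T;f,y)&=d\Big(\frac{T(y)-f(y)}{\tau\sqrt{T(y)}},\,N(0,1)\Big).
\end{aligned}$$

The last ratio is $-\infty$ when $T(y)=0$.

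**Assumptions**

**H** $\quad nh^3\to\infty$ and $nh^5\to0$.

**K** $\quad K$ is a square integrable probability density on $[-1,1]$ with mean zero.

**F** $\quad B>1$ and $L>0$ are fixed, and $0\le\lambda\le\lambda_0:=(1-1/B)/2$. The class $\mathcal F_\lambda$ consists of the densities $f\in C^2[0,1]$ with $1/B\le f\le B$, $f'\le-\lambda$ and $|f''|\le L$.

Define

$$R_n(\lambda)=\inf_T\ \sup_{f\in\mathcal F_\lambda,\ y\in J}\Delta_n(T;f,y),$$

and let $R_n^\downarrow(\lambda)$ be the same infimum over decreasing estimators. Positive constants $c,C$ depend only on $B,L,K$, unless a subscript shows otherwise.

The first theorem applies to any symmetric approximating law, such as a normal law with arbitrary variance or a Chernoff law.

**Theorem 2.1.** *Under* **F** *there is $c_0>0$ such that the following holds for all large $n$. Let $\lambda\le c_0n^{-1/5}$ and $n^{-2/5}\le s\le1$. For each $f\in\mathcal F_\lambda$ and $y\in J$, let $Q_{f,y}$ be a law symmetric about a point $m=m(f,y)$, with*

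$$|m-f(y)|\le c_0n^{-2/5},\qquad Q_{f,y}([m-s,m+s])\ge1/2.$$

*Then every decreasing estimator satisfies*

$$\sup_{f\in\mathcal F_\lambda,\ y\in J}d\big(T(y),Q_{f,y}\big)\ge c_0\,n^{-2/5}/s.$$

**Theorem 2.2.** *Under* **H**, **K** *and* **F**,

$$R_n(0)\asymp(nh^5)^{1/2},\qquad R_n^\downarrow(0)\asymp(nh^5)^{1/10}.$$

*Both statements remain true with $\hat\Delta_n$ in place of $\Delta_n$, and the second also with $\tilde\Delta_n$.*

The constant in (1.1) may depend on $f$ and $y$. The next theorem shows that this does not improve the exponent.

**Theorem 2.3.** *Assume* **H**, **K** *and* **F**. *Let $(T_n)$ be decreasing estimators, let $0<\epsilon_n\to0$, and let $0<\gamma<1/2$. There is a strictly decreasing $f\in\mathcal F_0$ such that, for every $y\in J$ outside a set of Lebesgue measure at most $\gamma$,*

$$\min\{\tilde\Delta_n,\Delta_n,\hat\Delta_n\}(T_n;f,y)>\epsilon_n(nh^5)^{1/10}\quad\text{for infinitely many }n.$$

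**Remark 2.4.** Let $h=n^{-\alpha}$ with $1/5<\alpha<4/15$. The bounds in Theorems 2.2, 2.3 and 2.6 of Lotfi Colvani and Zamini (2022) are then smaller than $(nh^5)^{1/10}$ by a power of $n$. By Theorem 2.3 with $\epsilon_n=1/\log n$, they fail as stated, and no other decreasing estimator can restore them. Their proofs use the theorem of Kiefer and Wolfowitz (1976), which assumes that $f'$ is bounded away from zero. Theorem 2.3 does not contradict the bounds under that stronger assumption.

The last two theorems examine the conditions on the centre and on the slope in Theorem 2.1.

**Theorem 2.5.** *Assume* **H**, **K** *and* **F**. *For every integer $r\ge2$ there are decreasing estimators $T_n$ and nonrandom centres $m_n(f,y)$ such that, for large $n$ and all $f\in\mathcal F_0$ and $y\in J$,*

$$|m_n(f,y)-f(y)|\le C_rn^{-2/5},$$

$$d\big(T_n(y),N(m_n(f,y),\tau^2f(y))\big)\le C_r\big\{(nh^5)^{r/10}+(nh)^{-1/2}\big\}.$$

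So the order $n^{-2/5}$ in Theorem 2.1 is sharp. For $h=n^{-\alpha}$ with $1/5<\alpha<1/3$, centres within a small multiple of $n^{-2/5}$ allow only the rate $(nh^5)^{1/10}$. A large multiple allows the classical rate $(nh)^{-1/2}$.

**Theorem 2.6.** *Assume* **H**, **K** *and* **F**, *and put*

$$v_\pm=\max\Big\{h,\ \min\Big(n^{-1/5},\Big(\frac{(\log n)^{\pm1}}{n\lambda^2}\Big)^{1/3}\Big)\Big\},$$

*with $1/0=\infty$. For large $n$, uniformly in $0\le\lambda\le\lambda_0$, we have $R_n(\lambda)\asymp\sqrt{nh}\,h^2$ and*

$$c\sqrt{nh}\;v_-^2\le R_n^\downarrow(\lambda)\le C\sqrt{nh}\;v_+^2.$$

Up to logarithms, monotonicity therefore costs nothing exactly when $\lambda$ is at least of order $(nh^3)^{-1/2}$.

## Appendix

We begin with four lemmas. The first is the source of the exponent $1/10$.

**Lemma 2.7.** *Let $f_0,f_1$ be densities on $[0,1]$ with values in $[1/B,B]$ that agree outside an interval of length $w$. Put $f_\theta=(1-\theta)f_0+\theta f_1$ and $c_1=10^{-4}$. Suppose that*

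$$|f_1-f_0|\le\delta,\qquad B^3n\delta^2w\le1,\qquad B^2\delta\le1/20,\qquad 0<\delta\le s\le1.$$

*For $\theta\in\{0,\frac12,1\}$ and $i=1,2$, let $Q_{\theta i}$ be symmetric about $m_{\theta i}$, with mass at least $1/2$ within distance $s$ of that point. Suppose that for some $t$ and all three $\theta$,*

$$|m_{\theta1}-t-\theta\delta|\le c_1\delta,\qquad |m_{\theta2}-t+\theta\delta|\le c_1\delta.$$

*If $T_1\ge T_2$ are possibly randomized statistics, then $d(T_i,Q_{\theta i})\ge c_1\delta/s$ under $f_\theta$ for some $\theta$ and $i$.*

*Proof.* Let $\psi(x)$ be $(x-t)/(4s)$ truncated to $[-\frac12,\frac12]$, and let $D=\psi(T_1)-\psi(T_2)$. Then $0\le D\le1$.

Put $v=(f_1-f_0)/(f_1+f_0)$ and $V=\sum_jv(X_j)^2$. Since $|v|\le B\delta/2$, under $f_{1/2}$ we have $EV\le1/4$ and $\operatorname{Var}V\le B^2\delta^2/16$. Hence $P_{1/2}(V>1/2)\le B^2\delta^2$. On $\{V\le1/2\}$,

$$\prod_j\frac{\sqrt{f_0f_1}}{f_{1/2}}(X_j)=\prod_j\sqrt{1-v(X_j)^2}\ge1-V\ge\frac12.$$

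The Cauchy-Schwarz inequality now gives

$$E_{1/2}D\le2\sqrt{E_0D\;E_1D}+B^2\delta^2.\tag{2.1}$$

Let $Q$ be one of the six laws, written as the law of $m+\xi$ with $\xi$ symmetric. Then $\int\psi\,dQ=E[\psi(m+\xi)-\psi(t+\xi)]$. This has the sign of $m-t$ and modulus at most $|m-t|/(4s)$. If $|m-t|\le s$, the event $|\xi|\le s$ shows that its modulus is at least $|m-t|/(8s)$.

Put $\varepsilon=\delta/s$, and suppose all six distances are below $c_1\varepsilon$. As $\psi$ has total variation one, $|E_\theta\psi(T_i)-\int\psi\,dQ_{\theta i}|\le c_1\varepsilon$. It follows that

$$E_0D\le3c_1\varepsilon,\qquad E_1D\le\varepsilon,\qquad E_{1/2}D\ge\varepsilon/10.$$

Also $B^2\delta^2\le\varepsilon/20$. So (2.1) yields $0.1\le2\sqrt{3c_1}+0.05$, which is false. □

**Lemma 2.8.** *Let $1/(2B)\le m\le2B$ and $0<s\le1$. For any random variable $T\ge0$, the Kolmogorov distances from $N(0,1)$ of*

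$$\frac{T-m}{s\sqrt m},\qquad\frac{T-m}{s\sqrt T},\qquad\frac{2(\sqrt T-\sqrt m)}s$$

*differ by at most $Cs$. Moreover, for any real random variable $W$,*

$$d\big((W_+/2)^2,N(m,s^2m)\big)\le d\big(W,N(2\sqrt m,s^2)\big)+Cs.\tag{2.2}$$

*Proof.* Each variable is $p(T)/s$, where $p$ is strictly increasing and $p(v)=(v-m)/\sqrt m+O((v-m)^2)$ near $m$. Up to $\Phi(p(0)/s)\le Cs$, its distance from $N(0,1)$ equals $\sup_{v\ge0}|P(T\le v)-\Phi(p(v)/s)|$.

For $|v-m|\le c$, the mean value theorem bounds the difference between two of the functions $\Phi(p(v)/s)$ by $Cs^{-1}(v-m)^2e^{-c(v-m)^2/s^2}\le Cs$. For other $v$, all three are within $Cs$ of $1_{\{v>m\}}$. This proves the first claim. Replacing $W$ by $W_+$ adds at most $\Phi(-2\sqrt m/s)\le Cs$ to its distance from $N(2\sqrt m,s^2)$, and (2.2) follows. □

The next lemma rests on a local form of the lemma of Marshall (1970).

**Lemma 2.9.** *Let $K\in C^1(\mathbb R)$ satisfy* **K**, *and let $b=n^{-1/5}$ and $p\ge2$. For large $n$ and all $f\in\mathcal F_0$ and $y\in J$,*

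$$\|\hat f_{n,b}(y)-f(y)\|_p\le C_pn^{-2/5}.$$

*Proof.* Put $e=F_n-F$, $\hat e=\hat F_n-F$ and

$$\xi=\sup_{0\le x\le1}\frac{|e(x)-e(y)|}{\max(b,|x-y|)}.$$

We have $\hat e\ge e$, with equality at the knots of $\hat F_n$, including $0$ and $1$. Since $F$ is concave, $\hat e$ is convex between consecutive knots.

Let $y-b\le u<v\le y+b$. Take consecutive knots $k<v\le l$ and put $u'=\max(u,k)$. By convexity,

$$\hat e(v)-\hat e(u')\le\frac{v-u'}{l-u'}\big(e(l)-e(u')\big)\le\frac{v-u'}{l-u'}\,\xi\,(2b+l-u')\le4\xi b.$$

If $u'\ne u$, then $\hat e(u')-\hat e(u)\le e(k)-e(u)\le2\xi b$. Thus $\hat e(v)-\hat e(u)\le6\xi b$, and the reflected argument bounds $\hat e(u)-\hat e(v)$ in the same way. Integration by parts and Taylor's formula give

$$|\hat f_{n,b}(y)-f(y)|\le6\xi\int|K'|+Lb^2/2.$$

On each side of $y$, the process $|e(x)-e(y)|$ can be represented, up to one-sided limits, as $|G_n(t)-t|$. Here $G_n$ is a uniform empirical distribution function and $t=|F(x)-F(y)|\le B|x-y|$. With $a=Bb\le1/2$, we get

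$$\|\xi\|_p\le2B\,\Big\|\sup_t\frac{|G_n(t)-t|}{\max(a,t)}\Big\|_p.$$

The process $(G_n(t)-t)/(1-t)$ is a martingale, and $(G_n(t)-t)/t$ is a reverse martingale (Shorack and Wellner, 1986, Chapter 3). Apply Doob's inequality to the first on $[0,a]$ and to the second on $[a,1]$. Rosenthal's inequality then gives

$$\|\xi\|_p\le C_p\|G_n(a)-a\|_p/a\le C_p(nb)^{-1/2}.\qquad\square$$

The last lemma turns independent copies of a variable into a nearly normal variable with the same mean. Related constructions are Bernoulli factories (Nacu and Peres, 2005) and the signed kernels of Lou et al. (2024). Here the input law is unknown and the map must preserve order.

**Lemma 2.10.** *Fix $r\ge2$. For every sufficiently small $\varepsilon>0$ there is a measurable $\Psi:\mathbb R^r\times(0,1)\to\mathbb R$, nondecreasing in each argument, with the following property. If $Y=(Y_1,\dots,Y_r)$ has i.i.d. coordinates with mean $\mu$ and $\|Y_1-\mu\|_{2r}\le\varepsilon$, and $U$ is an independent uniform variable, then*

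$$d\big(\Psi(Y,U),N(\mu,1)\big)\le C_r\varepsilon^r.$$

*Proof.* For a vector $w$, let $u_k(w)$ be the average of all products of $k$ coordinates with distinct indices, with $u_0=1$. Let $w^{(j)}$ be $w$ without its $j$th coordinate. With $\phi=\Phi'$, define the Hermite polynomials by $\phi^{(k)}=(-1)^kH_k\phi$. Writing $x=t-a$ and $w_j=z_j-a$, put

$$G(t,a,z)=\Phi(x)-\phi(x)\sum_{k=1}^r\frac{H_{k-1}(x)}{k!}u_k(w).$$

We have $\partial_au_k(w)=-ku_{k-1}(w)$ and $\partial_{z_j}u_k(w)=(k/r)u_{k-1}(w^{(j)})$. Therefore

$$\partial_tG=\phi(x)\sum_{k=0}^r\frac{H_k(x)}{k!}u_k(w),\qquad \partial_{z_j}G=-\frac{\phi(x)}r\sum_{k=0}^{r-1}\frac{H_k(x)}{k!}u_k(w^{(j)}),\tag{2.3}$$

while the derivative in $a$ telescopes to

$$\partial_aG=-\phi(x)\frac{H_r(x)}{r!}\prod_jw_j.\tag{2.4}$$

Let $G^*(t,z)=G(t,\bar z,z)$, where $\bar z$ is the mean of the coordinates. Let $A=\log(1/\varepsilon)$, and let $\mathcal C$ be the open convex set $\{z:\max_jz_j-\min_jz_j<3\sqrt\varepsilon\}$. By (2.3) and (2.4), uniformly for $z\in\mathcal C$ and $|x|=|t-\bar z|\le A$,

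$$\partial_tG^*=\phi(x)(1+o(1)),\qquad\partial_{z_j}G^*=-r^{-1}\phi(x)(1+o(1))\qquad(\varepsilon\to0).$$

For $z\in\mathcal C$, $|x|\ge A$ and small $\varepsilon$, we have $|G^*-1_{\{x>0\}}|<\varepsilon^r$.

Truncate $u$ to $[\varepsilon^r,1-\varepsilon^r]$. For $z\in\mathcal C$, the equation $G^*(t,z)=u$ then has a unique root $t=\Psi(z,u)$, which lies within $A$ of $\bar z$. By the implicit function theorem and the convexity of $\mathcal C$, the root is nondecreasing in $u$ and in the coordinatewise order on $\mathcal C$. Moreover,

$$\sup_t|P(\Psi(z,U)\le t)-G^*(t,z)|\le\varepsilon^r,\qquad z\in\mathcal C.\tag{2.5}$$

Extend it by $\Psi(z,u)=\sup\{\Psi(z',u):z'\in\mathcal C,\ z'\le z\}$. The set is nonempty, since $\mathcal C$ contains the constant vectors, and the supremum is at most $\bar z+A$. The extension is monotone and commutes with adding a constant to all coordinates. Hence it is Lipschitz in $z$ and jointly measurable.

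Let $M=\max_j|Y_j-\mu|$, so that $EM^{2r}\le r\varepsilon^{2r}$. On $\{M\le\sqrt\varepsilon\}$ we have $Y\in\mathcal C$, and (2.4) gives $|G^*(t,Y)-G(t,\mu,Y)|\le C_rM^{r+1}$. On the complement, use

$$|G(t,\mu,Y)|\le C_r(1+M^r),\qquad E[1+M^r;\,M>\sqrt\varepsilon]\le C_r\varepsilon^r.$$

With (2.5), this shows that $|P(\Psi(Y,U)\le t)-EG(t,\mu,Y)|\le C_r\varepsilon^r$. By independence, $EG(t,\mu,Y)=\Phi(t-\mu)$. □

All lower bounds use the following functions. For $0<\zeta\le1/100$, take a nonincreasing $S\in C^\infty(\mathbb R)$ equal to $0$ on $(-\infty,-\zeta]$ and to $-1$ on $[\zeta,\infty)$. Set

$$q_0(u)=1+S(u-\zeta)+S(u-1+\zeta),\qquad q_1(u)=1+2S(u-\tfrac12),$$

and $q_\theta=(1-\theta)q_0+\theta q_1$ for $0\le\theta\le1$. They have these properties:

- Each $q_\theta$ is nonincreasing, equals $1$ on $(-\infty,0]$ and equals $-1$ on $[1,\infty)$. It is locally constant outside three intervals of total length $6\zeta$.
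- It equals $\theta$ on the *left window* $[2\zeta,\frac12-\zeta]$ and $-\theta$ on the *right window* $[\frac12+\zeta,1-2\zeta]$.
- The difference $q_1-q_0$ vanishes outside $[0,1]$, has modulus at most $1$ and has integral zero.

Except in the proof of Theorem 2.3, we take $\zeta=1/100$. For a width $w$, we put $y_1=\frac12+\frac w4$ and $y_2=\frac12+\frac{3w}4$.

**Proof of Theorem 2.1.** Let $w=n^{-1/5}$, $\delta=\eta w^2$ and

$$f_\theta(x)=t+\lambda(\tfrac12-x)+\delta q_\theta\big((x-\tfrac12)/w\big),$$

where $t$ makes the integral one. The number $t$ does not depend on $\theta$, and $|t-1|\le\delta$. Fix $\eta\le B^{-3/2}$ so small that $|f_\theta''|\le L$, and take $c_0=c_1\eta/2$.

For large $n$, $f_\theta\in\mathcal F_\lambda$. The values $f_\theta(y_1)$ and $f_\theta(y_2)$ are within $\lambda w\le c_1\delta/2$ of $t+\theta\delta$ and $t-\theta\delta$. The centres $m(f_\theta,y_i)$ are within another $c_1\delta/2$. Lemma 2.7 with $T_i=T(y_i)$ gives the result. □

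**Proof of Theorem 2.2.** On $\mathcal F_0$ we have $|f'|\le B+L$. So, uniformly as $b\to0$,

$$|Ef_{n,b}(y)-f(y)|\le Lb^2/2,\qquad nb\operatorname{Var}f_{n,b}(y)=\kappa f(y)+O(b).\tag{2.6}$$

We repeatedly use $d(N(a,s^2),N(a',s'^2))\le|a-a'|/s+|s'/s-1|$ for $s'\ge s/2$. By **H**, both $h$ and $\tau$ are $o(\sqrt{nh^5})$. Hence (2.6) and Lemma 2.8 give

$$|\tilde\Delta_n-\Delta_n|=O(\sqrt{nh^5}),\qquad|\hat\Delta_n-\Delta_n|=o(\sqrt{nh^5}),\tag{2.7}$$

uniformly in $T,f,y$. It is therefore enough to treat $\Delta_n$.

This quantity depends on $K$ and $h$ only through $\tau$. After multiplying $h$ by a constant, we may assume that $K\in C^\infty(\mathbb R)$. We do so here and in the proofs of Theorems 2.5 and 2.6.

*All estimators.* The classical Berry-Esseen theorem and (2.6) give, with $m_b=Ef_{n,b}(y)$,

$$d\big(f_{n,b}(y),N(m_b,\kappa m_b/(nb))\big)\le C\{(nb)^{-1/2}+b\}.\tag{2.8}$$

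Taking $b=h$ shows that $R_n(\lambda)\le C\sqrt{nh^5}$ for all $\lambda$.

For the converse, let $0<\ell\le\lambda_0$ and consider

$$f_0(x)=1+2\ell(\tfrac12-x),\qquad f_1(x)=f_0(x)+\delta\,(q_1-q_0)\big((x-\tfrac12)/w\big),\qquad\delta=c_2w^2,\tag{2.9}$$

where $c_2$ is fixed so that $|f_1''|\le L$. If $w/\ell\to0$, both densities eventually belong to $\mathcal F_\ell$.

Take $\ell=\lambda_0$ and $w=\eta h$ with $0<\eta\le1$. By Pinsker's inequality, the two sample laws are within $\delta\sqrt{Bnw}$ in total variation. The two normal approximations to the probability of $\{T(y_1)\le f_0(y_1)\}$ differ by at least $c\delta\sqrt{nh}$, because $f_1(y_1)-f_0(y_1)=\delta=o(\tau)$. Thus

$$2R_n(\lambda_0)\ge\delta\sqrt{nh}\,\big(c-\sqrt{B\eta}\big).$$

A small fixed $\eta$ proves that $R_n(\lambda)\asymp\sqrt{nh^5}$, uniformly in $\lambda\le\lambda_0$.

*Decreasing estimators.* Note that $n^{-2/5}/\tau\asymp(nh^5)^{1/10}$. The lower bound is Theorem 2.1 with $s=\tau\sqrt B$.

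For the upper bound, take $b=n^{-1/5}$ and $Z=\Phi^{-1}(U)$, and define

$$W(y)=2\sqrt{\hat f_{n,b}(y)}+\tau Z,\qquad T(y)=(W(y)_+/2)^2.$$

This estimator is decreasing, since the same $Z$ is used for every $y$. Conditioning on the sample and applying Lemma 2.9,

$$d\big(W(y),N(2\sqrt{f(y)},\tau^2)\big)\le\frac2\tau E\Big|\sqrt{\hat f_{n,b}(y)}-\sqrt{f(y)}\Big|\le\frac{Cn^{-2/5}}\tau.$$

Now (2.2) gives $\Delta_n(T;f,y)\le C(nh^5)^{1/10}$. □

**Proof of Theorem 2.3.** By (2.7), it suffices to treat $\Delta_n$, with $\epsilon_n$ increased by $(nh^5)^{1/5}$. Write $|\cdot|$ for Lebesgue measure, and put

$$A_N(f)=\{y\in J:\Delta_n(T_n;f,y)>\epsilon_n(nh^5)^{1/10}\text{ for some }n\ge N\}.$$

For fixed $n$ and $y$, $\Delta_n$ is continuous in $f$ under uniform convergence. Consequently,

$$|A_N(g)\setminus A_N(g_k)|\to0\quad\text{if }g_k\to g\text{ uniformly in }\mathcal F_0.\tag{2.10}$$

In particular, $f\mapsto|A_N(f)|$ is lower semicontinuous.

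Let $V(g)$ be the open set of interior points of $J$ near which $g$ is constant. Let $\mathcal G$ consist of all $g\in\mathcal F_0$ with $1/B<g<B$, $|g''|<L$ and $|V(g)|>\frac12-\gamma$. It contains the uniform density. Its closure $\bar{\mathcal G}$ in $C^2[0,1]$ is a complete metric space contained in $\mathcal F_0$.

*Claim.* Let $\mathcal U$ be open in $\bar{\mathcal G}$, let $g\in\mathcal U\cap\mathcal G$, and let $\Omega\subset V(g)$ be measurable. For each $N$ there are $g_n\in\mathcal U\cap\mathcal G$, tending uniformly to $g$, with $|\Omega\cap A_N(g_n)|\ge|\Omega|/20$ for large $n$.

We prove the claim by averaging over many local perturbations, as in Assouad (1983). We may assume $|\Omega|>0$. Choose $\zeta\le1/100$ with $(1-6\zeta)|V(g)|>\frac12-\gamma$, and let $w=n^{-1/5}$ and $\delta=\eta w^2$. Select the cells $[kw,(k+1)w]\subset V(g)$ in which $\Omega$ has measure at least $0.9w$. By Lebesgue's density theorem, their total length is at least $|\Omega|/2$ for large $n$.

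Give each selected cell a label $\theta_k\in\{0,\frac12,1\}$, and set

$$f_{\boldsymbol\theta}(x)=g(x)+\delta\sum_kq_{\theta_k}(x/w-k)-a_n.$$

The normalizing constant $a_n$ does not depend on the labels. We have $\|f_{\boldsymbol\theta}-g\|_\infty\le\eta w$. The derivatives of the summands are supported in their own cells, so $\|f_{\boldsymbol\theta}-g\|_{C^2}\le C_\zeta\eta$. Also $|V(f_{\boldsymbol\theta})|\ge(1-6\zeta)|V(g)|$. Thus, for a small fixed $\eta\le B^{-3/2}$, all $f_{\boldsymbol\theta}$ lie in $\mathcal U\cap\mathcal G$.

Fix a cell $k$ and all the other labels. On this cell, $f_{\boldsymbol\theta}(x)=t+\delta q_{\theta_k}(x/w-k)$ for a constant $t$. With $s=\tau\sqrt B$, Lemma 2.7 applies to any point of the cell's left window paired with any point of its right window. For large $n\ge N$, its bound $c_1\delta/s$ exceeds $\epsilon_n(nh^5)^{1/10}$. Hence the three sets $A_N(f_{\boldsymbol\theta})$ obtained by varying $\theta_k$ together cover one whole window.

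That window has length at least $0.47w$, so it meets $\Omega$ in measure at least $0.37w$. Averaged over $\theta_k$, the part of $\Omega\cap A_N(f_{\boldsymbol\theta})$ in the cell therefore has measure above $w/10$. Average over all labels and sum over the cells. Some labelling gives measure at least $|\Omega|/20$, which proves the claim.

For nonempty $\mathcal U$, let $\beta=\sup_{g\in\mathcal U\cap\mathcal G}|A_N(g)|$. The claim with $\Omega=V(g)\setminus A_N(g)$, together with (2.10), gives

$$\beta\ge|A_N(g)|+\tfrac1{20}\big(\tfrac12-\gamma-|A_N(g)|\big),\qquad g\in\mathcal U\cap\mathcal G.$$

Taking the supremum over $g$ yields $\beta\ge\frac12-\gamma$. So each set $\{f:|A_N(f)|>\frac12-\gamma-\frac1N\}$ is open and dense in $\bar{\mathcal G}$.

For rational $0\le u<v\le1$, the set $\{f:f(u)>f(v)\}$ is also open and dense. Indeed, to any $g\in\mathcal G$ we can add a small smooth downward step on a short subinterval of $(u,v)$ and subtract a normalizing constant, without leaving $\mathcal G$.

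By Baire's theorem, some $f$ lies in all these sets. It is strictly decreasing. Since $A_N(f)$ decreases with $N$, we get $|\bigcap_NA_N(f)|\ge\frac12-\gamma$. □

**Proof of Theorem 2.5.** Take $r$ disjoint subsamples of size $n'=\lfloor n/r\rfloor$. Let $\hat f^{(j)}$ be their smoothed Grenander estimators with bandwidth $(n')^{-1/5}$. Put

$$Y_j(y)=\frac2\tau\sqrt{\hat f^{(j)}(y)},\qquad m_n=m_n(f,y)=\Big(E\sqrt{\hat f^{(1)}(y)}\Big)^2.$$

By Lemma 2.9, $|m_n-f(y)|\le C_rn^{-2/5}$ and

$$\|Y_1(y)-EY_1(y)\|_{2r}\le\varepsilon:=C_r(nh^5)^{1/10}\to0.$$

With $\Psi$ from Lemma 2.10, define $W(y)=\tau\Psi(Y(y),U)$ and $T_n(y)=(W(y)_+/2)^2$. Every $Y_j$ is decreasing in $y$, and hence so is $T_n$. Lemma 2.10 and (2.2) give

$$d\big(T_n(y),N(m_n,\tau^2m_n)\big)\le C_r\varepsilon^r+C\tau.$$

Changing the variance to $\tau^2f(y)$ costs at most $C_rn^{-2/5}\le C_r(nh)^{-1/2}$. □

**Proof of Theorem 2.6.** The statement about $R_n(\lambda)$ was obtained in the proof of Theorem 2.2.

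*Upper bound.* Let $b=\max\{h,C_1(\log n/(n\lambda^2))^{1/3}\}$ with a large constant $C_1$. If $b\ge n^{-1/5}$, Theorem 2.2 suffices. Otherwise $\lambda\ge n^{-1/5}$.

On $J$ we have $Ef_{n,b}'\le-\lambda$, and Bernstein's inequality gives

$$P\big(f_{n,b}'(y)>-\lambda/2\big)\le\exp(-cn\lambda^2b^3).$$

Also $|f_{n,b}''|\le Cb^{-3}\le Cn$. For $C_1$ large, a union bound over a grid of mesh $n^{-2}$ shows that $f_{n,b}$ is decreasing on $J$ with probability at least $1-1/n$. On that event put $T=(W_+/2)^2$, where

$$W(y)=2\sqrt{f_{n,b}(y)}+\big(\tau^2-\kappa/(nb)\big)^{1/2}\Phi^{-1}(U),$$

and otherwise put $T=1$.

By (2.8) and Lemma 2.8, $2\sqrt{f_{n,b}(y)}$ is within $Cb$ of $N(2\sqrt{m_b},\kappa/(nb))$, since $(nb)^{-1/2}\le b$. Convolution does not increase $d$, so $W(y)$ is within $Cb$ of $N(2\sqrt{m_b},\tau^2)$. By (2.6), (2.2) and **H**,

$$\Delta_n(T;f,y)\le C(b+b^2/\tau+\tau+1/n)\le C\sqrt{nh}\,b^2\le C\sqrt{nh}\,v_+^2.$$

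*Lower bound.* For $\lambda\le c_0n^{-1/5}$, use Theorem 2.1. Otherwise let $w=\eta(n\lambda^2\log n)^{-1/3}$, where $0<\eta\le1$ will be fixed below. Then $w/\lambda\to0$ uniformly. If $w\le h$, the bound for $R_n(\lambda)$ suffices, so assume $w>h$.

Take the densities (2.9) with $\ell=\lambda$. For a decreasing $T$, let $\Delta=\max_{i,j}\Delta_n(T;f_i,y_j)$ and

$$D=\Phi\Big(\frac{T(y_1)-1}\tau\Big)-\Phi\Big(\frac{T(y_2)-1}\tau\Big)\in[0,1].$$

The integral of $\Phi((x-1)/\tau)$ under $N(v,\tau^2v)$ is $\Gamma(v)=\Phi\big((v-1)/(\tau\sqrt{1+v})\big)$. All four values $f_i(y_j)$ are within $3\lambda w\le3(nh)^{-1/2}$ of $1$, and $\Gamma'\asymp1/\tau$ on that range. Thus, with constants independent of $\eta$,

$$E_0D\le C\lambda w/\tau+2\Delta,\qquad E_1D-E_0D\ge c\delta/\tau-4\Delta.\tag{2.11}$$

The log-likelihood ratio is at most $\sum_j(f_1/f_0-1)(X_j)$. The summands are bounded by $B\delta$, and under $f_1$ the sum has mean and variance at most $Cn\delta^2w=o(1)$. Since $nw\ge\log n$, Bernstein's inequality shows that the sum exceeds

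$$a=C\delta\sqrt{nw\log n}=C\eta^{3/2}\delta/(\lambda w)=o(1)$$

with $P_1$-probability at most $1/n$. Hence $E_1D\le e^aE_0D+1/n$. Combining this with (2.11) gives, for large $n$,

$$(c-C\eta^{3/2})\,\delta/\tau\le5\Delta+1/n.$$

Fix $\eta$ small. Since $\delta/\tau\ge c\sqrt{nh^5}\ge cn^{-1/3}$, the term $1/n$ is negligible. Therefore $\Delta\ge c\sqrt{nh}\,w^2\ge c\eta^2\sqrt{nh}\,v_-^2$. □

## Conclusions

Over twice differentiable decreasing densities whose slope may vanish, and for $nh^3\to\infty$ and $nh^5\to0$, requiring a decreasing estimate changes the best uniform Berry-Esseen rate from $(nh^5)^{1/2}$ to $(nh^5)^{1/10}$. The decreasing estimators in our upper bounds use added noise. They show that the lower bounds are sharp and are not proposed for practice. The exact constant in Theorem 2.2 and the logarithmic gap in Theorem 2.6 are not settled here.

## References

Assouad P. (1983), Deux remarques sur l'estimation, *Comptes Rendus de l'Académie des Sciences de Paris, Série I*, **296**, 1021–1024.

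Carolan C. and Dykstra R. (1999), Asymptotic behavior of the Grenander estimator at density flat regions, *Canadian Journal of Statistics*, **27**, 557–566.

Derumigny A. and Schmidt-Hieber J. (2023), On lower bounds for the bias-variance trade-off, *The Annals of Statistics*, **51**, 1510–1533.

Dette H., Kroll M. and Volgushev S. (2026), Limiting properties of monotone rearrangements of estimators when the truth is flat, arXiv:2608.25811.

Durot C. and Lopuhaä H. P. (2014), A Kiefer-Wolfowitz type of result in a general setting, with an application to smooth monotone estimation, *Electronic Journal of Statistics*, **8**, 2479–2513.

Han Q. and Kato K. (2022), Berry-Esseen bounds for Chernoff-type nonstandard asymptotics in isotonic regression, *The Annals of Applied Probability*, **32**, 1459–1498.

Hirano K. and Porter J. R. (2012), Impossibility results for nondifferentiable functionals, *Econometrica*, **80**, 1769–1790.

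Hoeffding W. (1984), Range preserving unbiased estimators in the multinomial case, *Journal of the American Statistical Association*, **79**, 712–714.

Kiefer J. and Wolfowitz J. (1976), Asymptotically minimax estimation of concave and convex distribution functions, *Z. Wahrscheinlichkeitstheorie und Verw. Gebiete*, **34**, 73–85.

Lopuhaä H. P. and Musta E. (2017), Smooth estimation of a monotone hazard and a monotone density under random censoring, *Statistica Neerlandica*, **71**, 58–82.

Lotfi Colvani Z. and Zamini R. (2022), A Berry-Esseen type bound for a smoothed version of Grenander estimator, *Journal of Data Science and Modeling*, **1(1)**, 1–9.

Lou M., Bresler G. and Pananjady A. (2024), Computationally efficient reductions between some statistical models, arXiv:2402.07717.

Low M. G. (1995), Bias-variance tradeoffs in functional estimation problems, *The Annals of Statistics*, **23**, 824–835.

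Marshall A. W. (1970), Discussion on Barlow and van Zwet's paper, in *Nonparametric Techniques in Statistical Inference* (M. L. Puri, ed.), 174–176, Cambridge University Press, London.

Nacu Ş. and Peres Y. (2005), Fast simulation of new coins from old, *The Annals of Applied Probability*, **15**, 93–115.

Pfanzagl J. (2000), On local uniformity for estimators and confidence limits, *Journal of Statistical Planning and Inference*, **84**, 27–53.

Shorack G. R. and Wellner J. A. (1986), *Empirical Processes with Applications to Statistics*, Wiley, New York.

van der Vaart A. W. and van der Laan M. J. (2003), Smooth estimation of a monotone density, *Statistics*, **37**, 189–203.
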